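# Classification with Fewer Training Data than Dimensions: The $d/m$ Law for Gaussian Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for sparse and block-sparse classification assume that the test example lies in the span of the training data of its class. We determine what is possible when it does not. We consider $n$ noiseless classes, each a centered Gaussian with an arbitrary unknown covariance on a $d$-dimensional subspace, and each with $m<d$ training points. The subspaces are pairwise disjoint, but their angles may be arbitrarily small. For $m\ge C_\epsilon\log^2 n$, we give a polynomial-time algorithm that returns fewer than $(1+\epsilon)d/m$ labels and includes the correct one with high probability. The constant is optimal. If $n\ge d/m$ and $m/\log^2n\to\infty$, the minimax probability of correct classification is $(1+o(1))m/d$ when $d/m\to\infty$, and it tends to $1/\lfloor\lambda\rfloor$ when $d/m$ tends to a non-integer $\lambda>1$. We also consider adversarial corruption of a small constant fraction of the entries of the test example. The same law holds when $m$ is proportional to $d$ and sums of a few subspaces contain no nearly sparse vectors. It fails for every method when $m=o(d)$.

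## 1. Introduction

A standard model in recognition problems places each class on a low-dimensional subspace. Sparse representation-based classification (SRC) [21] exploits this model by writing a test example as a combination of a few training points. Elhamifar and Vidal [6] proposed to use a few blocks of training points instead. Their largest gains on clean images came from the smallest training sets they tried, where the number $m$ of points per class equals the subspace dimension $d$. They asked which methods classify well when training data are scarce [6, question C2b].

In the noiseless model, $m=d$ is where this question starts. With $d$ generic points per class the subspaces are known, and a membership test gives the label. With fewer points, the correct block cannot represent the test example.

**Challenges.** Three questions arise for $m<d$.

C1– Subspaces of different classes can be very close, as they are for faces [20], and their covariances can be badly conditioned. *How much do $m<d$ points per class reveal about the label, if nothing is assumed about angles or conditioning?*

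C2– Representation-based methods use all blocks jointly, whereas the nearest subspace method examines one block at a time. Experiments favor the former [6, 22]. *Is the joint use of the blocks necessary?*

C3– Error correction normally relies on an exact representation of the clean test example. *Can a classifier tolerate gross errors without one?*

**Paper contributions.** We answer these questions for noiseless Gaussian classes on pairwise disjoint subspaces.

For C1, we show that the label can be narrowed down to about $d/m$ candidates once $m\gg\log^2n$, and no further in the worst case (Theorems 1 and 2). The answer does not depend on the ambient dimension, the angles or the covariances. The subspaces need not be independent.

For C2, we show that in the worst case, rules that compare the test example with each block separately through inner products cannot beat a random guess, even at $m=d-1$ (Theorem 2).

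For C3, we take $m$ proportional to $d$ and assume that sums of a few subspaces contain no nearly sparse vectors. A method based on convex programs then attains the same limit under adversarial corruption. Moreover, $d$ can be replaced by the number of small principal angles (Theorem 3). Robustness to a constant fraction of errors is impossible for $m=o(d)$ (Theorem 4).

**Paper organization.** Section 2 gives the model and reviews earlier guarantees. Section 3 describes two classifiers. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Classification on a Union of Subspaces

There are $n\ge2$ classes. Class $i$ is described by an unknown matrix $U_i\in\mathbb R^{D\times d}$ of rank $d$, with range $S_i$ and covariance $\Sigma_i=U_iU_i^\top$. The training blocks and the clean test example are

$$B[i]=U_iZ_i\in\mathbb R^{D\times m},\qquad y_0=U_{i^*}z,\tag{1}$$

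where the entries of $Z_1,\dots,Z_n,z$ are independent standard Gaussians. We observe the blocks and either $y=y_0$ or, in the corrupted case, $y=y_0+e_0$ with $e_0$ sparse. The dimension $d$ is known. A rule returns a list of labels and *succeeds* if the list contains $i^*$. Ordinary classification uses lists of size one.

The block-sparse recovery conditions of [6, 7] require $y_0$ to lie in the span of a few blocks. The conditions for subspace-preserving recovery in [15] involve a covering radius and assume spanning blocks. The consistency theorem of [17] assumes independent subspaces and lets the sample size diverge. The analysis by principal angles in [11] treats the subspaces as known.

The closest earlier results concern clustering of points distributed uniformly on each subspace. Thresholding [10] and $K$-subspaces [19] succeed under upper bounds on the affinity, the root mean square of the cosines of the principal angles. Li and Gu [12] showed that two subspaces can be clustered from $N\ll d$ points. Their error rate is $O(\log N/(\kappa^2N))$, where $\kappa=1-\mathrm{aff}^2$ must exceed a multiple of $(\log N/d)^{1/4}$. So it is known that spanning is unnecessary for isotropic and sufficiently separated classes. These bounds become vacuous as the angles shrink. We know of no published guarantee for $m<d$ that is uniform over angles and covariances.

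## 3. Classification via Joint Whitening

Both classifiers rest on a dimension count. Pool somewhat more than $d$ points from several classes and whiten them. The whitened points occupy more than $d$ dimensions, so they cannot all be close to one $d$-dimensional subspace. Some of the pooled classes must then be visibly different, however close they were originally.

Fix $\epsilon\in(0,1]$ and $m<d$, and put

$$K=\lceil(1+\epsilon)d/m\rceil,\quad p=\lceil(1+\epsilon/8)d\rceil,\quad k=\lfloor c_1\sqrt m\rfloor,\quad \ell=Ak .$$

The integer $A$, the constant $c_1$ and a threshold $\eta$ depend only on $\epsilon$ and are chosen in Section 5.2.

The first classifier begins by multiplying all data by one Gaussian $p\times D$ matrix. We keep the same notation for the projected model. From each class it sets aside $k+1$ *reference sets* of $2k$ points. Of the remaining points it keeps the largest possible multiple of $\ell$, which we call the *pool* of the class.

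**Comparing volumes.** A *probe* is a matrix $P\in\mathbb R^{p\times k}$. Given a reference set $Q_i\in\mathbb R^{p\times 2k}$ of class $i$, define

$$v_i(P)=\tfrac1k\log\det(P^\top\Sigma_iP),\qquad \hat v_i(P)=\tfrac1k\log\det(P^\top Q_iQ_i^\top P),$$

$$q_i(P)=\min\|\boldsymbol c\|_2^2\quad\text{s.t.}\quad P^\top y=P^\top Q_i\boldsymbol c .$$

The cost $q_i$ is close to one for the true class. It is larger for any class whose volume $v_i$ is noticeably smaller than that of the true class.

**Generating probes.** A *trial* on a set $J$ of $K$ classes proceeds as follows.

1. Multiply each pool on the right by an independent Haar orthogonal matrix and cut it into batches of $\ell$ columns. Put all batches in uniformly random order.
2. Draw $j$ uniformly among the even integers with $(1+\epsilon/4)d\le j\ell\le(1+\epsilon/2)d$. Let $R=(\sum xx^\top)^{-1}$, summed over the columns $x$ of the first $j$ batches.
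3. Let $X,X'$ be the next two batches, and let $Z$ be a standard Gaussian $p\times k$ matrix. Output the probes $R^{1/2}Z$, $RX_{[k]}$ and $RX'_{[k]}$, where $[k]$ selects the first $k$ columns.

**Algorithm 1.** *Training.* For each class $i$, start with all $n$ classes as survivors and perform $k$ rounds. In round $t$, form as many disjoint groups of $K$ survivors as possible and run $K$ trials on each. Using the $t$-th reference sets, remove each survivor $b$ for which some new probe has $|\hat v_b-\hat v_i|\ge3\eta$. Store all probes.

*Testing.* Use the last reference sets. For every stored probe and every pair $a,b$ with $\hat v_a-\hat v_b\ge\eta$, reject $b$ if $\log q_b\ge\eta/2$, and reject $a$ otherwise. Return the classes never rejected, truncated to $K-1$ labels.

**Handling corrupted data.** The second classifier works in $\mathbb R^D$. Its parameters are $\epsilon$, a list size $L$, an integer $0\le r\le d$, an error budget $s$, and the constant $\gamma$ of Theorem 3. For this classifier we set

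$$K=L+1,\quad k=\lfloor\epsilon d/(5K)\rfloor,\quad f=r/K+k,\quad m_0=\lceil r/K\rceil+2k .$$

From each block $B[a]$ take disjoint sets of columns: $X_a$ with $m_0$ columns, $P_a$ with $k$ columns, and one column $x_a$.

**Algorithm 2.** While at least $K$ classes remain, pick any set $J$ of $K$ of them and do the following.

1. Minimize the convex function $\log\det(I+\sum_{a\in J}e^{u_a}X_aX_a^\top)-f\sum_{a\in J}u_a$. Put $t_a=e^{u_a}$, $\hat X=[\sqrt{t_a}X_a]_{a\in J}$ and $R=(I+\hat X\hat X^\top)^{-1}$.
2. If $s=0$, put $\hat e=0$. Otherwise obtain $\hat e$ from
$$\min_{\boldsymbol c,e}\ \sqrt{\|y-\hat X\boldsymbol c-e\|_2^2+\|\boldsymbol c\|_2^2}+\frac{2\gamma}{\sqrt s}\|e\|_1.\tag{2}$$
3. Let $\sigma(x)$ be the vector $(t_b\|P_b^\top Rx\|_2^2)_{b\in J}$ scaled to unit length. Discard a class $a\in J$ that maximizes $\|\sigma(x_a)-\sigma(y-\hat e)\|_2$.

Step 1 is a regularized block version of radial isotropic scaling; see [9]. Program (2) combines collaborative representation [22], the error term of [6, 21], and the square-root loss of [1].

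## 4. Theoretical Results

We first describe the relation between pairs of subspaces.

**Definition 1** *The subspaces are $\epsilon$-distinct if $\dim(S_i\cap S_j)\le(1-\epsilon)d$ for all $i\ne j$. For $0\le r<d$, let $\mu_r$ be the maximum over $i\neq j$ of the cosine of the $(r+1)$-st smallest principal angle between $S_i$ and $S_j$. Put $\mu_d=0$.*

Disjoint subspaces, which meet pairwise only at the origin, are $\epsilon$-distinct for every $\epsilon\le1$. The number $\mu_0$ is the mutual subspace coherence of [6]. Next we exclude vectors that resemble sparse errors.

**Definition 2** *A subspace $V$ is $(s,\gamma)$-spread if $\|v_T\|_2\le\gamma\|v\|_2$ for every $v\in V$ and every set $T$ of at most $s$ coordinates.*

**Definition 3** *A rule is* blockwise *if it depends on the data only through the $n$ Gram matrices of $[B[i],\,y]$, $i=1,\dots,n$.*

The nearest neighbor and nearest subspace rules are blockwise. All results below are for model (1).

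**Theorem 1** *For every $\epsilon\in(0,1]$ there are $c,C>0$ with the following property. Suppose that the subspaces are $\epsilon$-distinct, that $y=y_0$, and that $C\log^2n\le m<d$. Then Algorithm 1 returns fewer than $(1+\epsilon)d/m$ labels and succeeds with probability at least $1-e^{-c\sqrt m}$. It uses a number of real arithmetic and standard matrix operations polynomial in $n$ and $D$.*

**Theorem 2** *Let $1\le r\le d$, $D\ge r+nd$, $K\le n$ and $\delta>0$. There is a model with disjoint subspaces and $\mu_r=0$ that has the following properties when it is rotated uniformly at random, $i^*$ is uniform on $\{1,\dots,K\}$, and $y=y_0$.*

*(i) If $Km<r$, every rule returning $L$ labels succeeds with probability at most $L/K+\delta$.*

*(ii) If $m<r$, the same bound holds for every blockwise rule.*

Let $\mathcal A(n,d,m)$ be the supremum, over randomized rules returning one label, of the worst-case success probability on clean data. The worst case is over $D$, all models with disjoint subspaces, and $i^*$.

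**Corollary 1** *Suppose that $n\ge d/m$ and $m/\log^2n\to\infty$. Then*

$$\mathcal A=(1+o(1))\frac md\ \text{ if }\frac dm\to\infty,\qquad \mathcal A\to\frac1{\lfloor\lambda\rfloor}\ \text{ if }\frac dm\to\lambda\in(1,\infty)\setminus\mathbb Z .$$

For the lower bound, pick a uniform element of the list in Theorem 1 and let $\epsilon\downarrow0$. For the upper bound, apply Theorem 2(i) with $r=d$ and $K=\lfloor(d-1)/m\rfloor$. By Theorem 2(ii) with $K=n$, the corresponding value for blockwise rules is $1/n$ for every $m<d$.

**Theorem 3** *For every $\epsilon\in(0,1]$ and $L\ge1$ there are $c,C,\gamma>0$ with the following property. Suppose that the subspaces are $\epsilon$-distinct, that every sum of $L+1$ of them is $(s,\gamma)$-spread, and that*

$$\mu_r\le1-\epsilon,\qquad (L+1)m\ge r+\epsilon d .$$

*Then, with probability at least $1-Cn^Le^{-cd}$, Algorithm 2 succeeds simultaneously for all errors $e_0$ with at most $s$ nonzero entries.*

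For $r=d$ the condition on $\mu_r$ is vacuous, and for $s=0$ so is the spread condition. Theorem 2(i) shows that the threshold $r/(L+1)$ is sharp.

The budget $s$ can be a constant fraction of $D$. Rotate any arrangement uniformly at random, with $D\ge C'd$. A sum of $L+1$ subspaces is then distributed as the range of a Gaussian matrix with at most $(L+1)d$ columns. The singular value bound recalled in Section 5, applied to this matrix and to all its sets of $s=\lfloor c'D\rfloor$ rows, gives the spread condition with probability at least $1-n^{L+1}e^{-c'D}$. Here $c',C'$ depend only on $\epsilon$ and $L$.

Finally, robustness requires $m$ to be proportional to $d$. An analogous cost is known for $\ell_\infty$ perturbations of Gaussian mixtures [16].

**Theorem 4** *Let the $U_i$ have independent standard Gaussian entries, let $i^*$ be uniform, and let $m\le d-3$. For every $\rho>0$ there is an adversary that changes at most $\rho D$ entries of $y_0$ and against which every rule returning $L$ labels succeeds with probability at most*

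$$\frac Ln+\frac1{2\rho}\sqrt{\frac m{d-m-2}}.$$

## 5. Proofs

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_R^2=x^\top Rx$. We use standard tail bounds for Gaussian quadratic forms. The singular values of an $N\times q$ standard Gaussian matrix, $q\le N$, lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [18].

We also use a consequence of Rado's theorem [14]. Independent nondegenerate Gaussian vectors on subspaces $V_1,\dots,V_N$ are almost surely linearly independent if, for each $t$, every $t$ of the subspaces have a sum of dimension at least $t$.

### 5.1. Gaussian Volumes

For $Q\succeq0$ and a standard Gaussian matrix $Z$ with $k$ columns, put

$$g(Q)=\exp\big(\tfrac1k\mathbb E\log\det Z^\top QZ\big),$$

with $g(Q)=0$ if $\operatorname{rank}Q<k$. This function is homogeneous of degree one and depends only on the nonzero eigenvalues of $Q$. Constants in this subsection are absolute.

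**Lemma 1** *For positive semidefinite matrices:*

*(a) $g(Q+Q')\ge g(Q)+g(Q')$.*

*(b) $g(Q)\le\operatorname{tr}Q$. If $\|Q\|\le\operatorname{tr}Q/k$, then $g(Q)\ge c\operatorname{tr}Q$.*

*(c) $g(M^{1/2}M'M^{1/2})^2\le g(M^2)\,g(M'^2)$.*

*(d) If $\operatorname{rank}Q\ge k$ and $0<t\le1$, then $|\frac1k\log\det Z^\top QZ-\log g(Q)|\le t$ with probability at least $1-2e^{-ckt^2}$.*

*Proof.* (a) Combine Minkowski's determinant inequality with the superadditivity of the geometric mean $\exp\mathbb E\log(\cdot)$.

(b) The upper bound follows from the AM–GM and Jensen inequalities. If $\operatorname{tr}Q=1$ and $\|Q\|\le1/k$, then $Q$ is a convex combination of matrices $\Pi/k$, with $\Pi$ a projector of rank $k$. By (a), $g(Q)\ge g(I_k)/k$. Finally, $g(I_k)=\exp(\frac1k\sum_{i\le k}\mathbb E\log\chi_i^2)\ge ck$.

(c) By monotone convergence we may assume $M,M'\succ0$. The Cauchy–Binet formula gives

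$$\log g(\operatorname{diag}e^x)=\tfrac1k\mathbb E\log\sum_{|T|=k}\det(Z_T)^2e^{\sum_{i\in T}x_i}.$$

This is a symmetric convex function of $x$, so it respects majorization. With eigenvalues in decreasing order, $\log\lambda(MM')$ is majorized by $\log\lambda(M)+\log\lambda(M')$ [2, Ch. III]. The latter vector is the midpoint of $\log\lambda(M^2)$ and $\log\lambda(M'^2)$, and convexity gives (c).

(d) Fix all columns of $Z$ except one, $z$. Up to an additive constant, $\log\det Z^\top QZ$ equals $Y=\log z^\top Q'z$ for some $Q'\succeq0$ of trace one. Jensen's inequality gives $\mathbb Ee^{Y/4}\le1$ and $\mathbb Ee^{-Y/4}\le\mathbb E|z_1|^{-1/2}$. Hence $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{Cu^2}$ for $|u|\le c$, uniformly in $Q'$. By Jensen's inequality again, the same bound holds conditionally for each increment of the Doob martingale that reveals the columns in turn. The Chernoff bound finishes the proof. ∎

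**Lemma 2** *Fix a probe with $P^\top\Sigma_iP\succ0$ for all $i$, and let $0<t\le1$. With probability at least $1-Cne^{-ckt^2}$, for all $i$,*

$$|\hat v_i-v_i-\log g(I_{2k})|\le t,\qquad\log q_i\ge v_{i^*}-v_i-t,\qquad\log q_{i^*}\le t .$$

*Proof.* Put $C_i=P^\top\Sigma_iP$ and $\phi=P^\top y$. The matrix $\hat C_i=P^\top Q_iQ_i^\top P$ is Wishart with $2k$ degrees of freedom and scale $C_i$, so Lemma 1(d) gives the first bound.

By [13, Thm. 3.2.12], $q_i=\phi^\top\hat C_i^{-1}\phi$ equals $\phi^\top C_i^{-1}\phi$ divided by a $\chi^2_{k+1}$ variable. For $i=i^*$ the numerator is $\chi_k^2$, which gives the third bound.

In general the numerator is distributed as $\sum\lambda_jz_j^2$, where the $\lambda_j$ have geometric mean $\bar\lambda=e^{v_{i^*}-v_i}$. For $u\ge0$ we have $\prod(1+2u\lambda_j)\ge(1+2u\bar\lambda)^k$. Its lower tail therefore obeys the Chernoff bound for $\bar\lambda\chi_k^2$, which gives the second bound. ∎

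### 5.2. Proof of Theorem 1

Constants now depend only on $\epsilon$. They are chosen in the order $\alpha=\epsilon/40$, $C_1$, $A$, $\eta$, then $c_1$ small, then $C$ large. Thus $k$ is large, $\ell^2/m$ is small, and $K\le3d/m$. Each pool has at least $(1-\epsilon/8)m$ points, so a trial has enough batches.

Condition on the initial projection. Almost surely $\dim S_i=d$ and $S_i+S_j=\mathbb R^p$ for $i\ne j$. By Rado's theorem, any $p$ columns in a trial are almost surely independent, so $R$ exists. Also $\operatorname{rank}(U_i^\top RU_a)\ge2d-p\ge k$, so almost surely $P^\top\Sigma_iP\succ0$ for all probes and classes.

Let $a,b$ be the classes of $X,X'$. Call a trial *informative* if either

$$X^\top RX\succeq4\|X'^\top RX'\|\,I,\tag{3}$$

or

$$\|X'^\top RX'\|\le C_1,\qquad\|X^\top RX'\|_F^2\le\frac{C_1\ell^2}d,\qquad\sum_{x\in X'}\operatorname{dist}_R^2(x,S_a)\ge\alpha\ell .\tag{4}$$

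The next lemma uses no property of the pools beyond general position. It extends to pairs of batches the familiar leave-one-out identity for leverage scores; see [5].

**Lemma 3** *Given almost any pools, a trial is informative with probability at least $c_0=\alpha^2/8$.*

*Proof.* Let $F$ consist of the $N=(j+2)\ell$ columns of the first $j+2$ batches, so $d\le N\le2d$. The matrix $H=F^\top(FF^\top)^{-1}F$ is a projector of rank $p$. Let $H_{11},H_{12},H_{21},H_{22}$ be its blocks on $X,X'$. Let $G=[X,X']^\top R[X,X']$, with blocks $G_{uv}$. By the Woodbury identity, $I+G$ is the inverse of $I-(H_{uv})_{u,v\le2}$. Writing $\Delta=H_{21}(I-H_{11})^{-1}H_{12}$, block inversion gives

$$\begin{gathered}I+G_{11}\succeq(I-H_{11})^{-1},\qquad(I+G_{22})^{-1}=I-H_{22}-\Delta,\\ G_{12}=(I-H_{11})^{-1}H_{12}(I+G_{22}).\end{gathered}\tag{5}$$

*The two batches interact weakly.* By (5), $H_{22}+\Delta$ is the block on $X'$ of the projector formed without $X$. Since the order is uniform,

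$$\mathbb E\operatorname{tr}\Delta=\frac p{j+1}-\frac p{j+2}\le\frac{2\ell^2}d .$$

Also $\|H_{12}\|_F^2\le\operatorname{tr}\Delta$.

*The diagonal blocks are nearly scalar.* Call the mean diagonal entry of $H$ on a batch its *leverage*, and let $h,h'$ be the leverages of $X,X'$. Condition on $j$ and the order, and let class $a$ have $n_a$ columns in $F$. Because of the Haar rotation, the block of $H$ on these columns has a law invariant under orthogonal conjugation. Its traceless part has squared Frobenius norm at most $n_a$. By invariance, each entry of that part has second moment at most $2/n_a$.

Since $X$ is uniform among the batches of $F$, we have $\mathbb E(1/n_a)\le K/d\le3/m$. Therefore $\mathbb E\|H_{11}-hI\|_F^2\le6\ell^2/m$, and likewise for $H_{22}$.

Put $\zeta=\alpha/20$. By Markov's inequality, outside an event of probability $\alpha^2/8$,

$$\operatorname{tr}\Delta\le\frac{32\ell^2}{\alpha^2d}\le\frac\zeta4,\qquad\|H_{11}-hI\|\le\frac\zeta4,\qquad\|H_{22}-h'I\|\le\frac\zeta4.\tag{6}$$

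*Counting dimensions.* Condition instead on the unordered set of batches in $F$. Their average leverage is $p/N\le1-2\alpha$. So at least a fraction $\alpha$ of them have leverage at most $1-\alpha$.

In the metric $(FF^\top)^{-1}$, the squared distances of the columns to any fixed $S_i$ are at most one. They sum to $p-d\ge2\alpha N$. So at least a fraction $\alpha$ of the batches are *far* from $S_i$, meaning that their squared distances sum to at least $\alpha\ell$. Distances only increase in the metric $R$.

Call a batch *heavy* if its leverage exceeds $1-\zeta$. Suppose at least a fraction $\alpha/4$ of the batches are heavy. Then, with probability at least $\alpha^2/4$, $X$ is heavy and $h'\le1-\alpha$. On this event, (5) and (6) give $G_{11}\succeq(9/\alpha)I$ and $\|G_{22}\|\le2/\alpha$, which imply (3).

Otherwise, with probability at least $(1-\alpha/4)(3\alpha/4)\ge\alpha^2/4$, neither batch is heavy and $X'$ is far from $S_a$. On this event, (5) and (6) bound both $\|(I-H_{11})^{-1}\|$ and $\|I+G_{22}\|$ by $2/\zeta$. Hence $\|G_{12}\|_F^2\le(2/\zeta)^4\operatorname{tr}\Delta$, and (4) holds with $C_1$ depending only on $\alpha$.

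Subtracting the probability that (6) fails proves the lemma. ∎

Call a trial *separating* if one of its probes has $|v_a-v_b|\ge8\eta$. Call it *misleading* if it is informative but not separating.

**Lemma 4** *For suitable $A$ and $\eta\in(0,1)$, the following holds. Fix $R\succ0$ and classes $a,b$, and let $X,X'$ be independent Gaussian batches from these classes. The probability of a misleading outcome is at most $Ce^{-ck}$.*

*Proof.* Put $M_i=R^{1/2}\Sigma_iR^{1/2}$ and $g_{ij}=g(M_i^{1/2}M_jM_i^{1/2})$. Fix a small constant $t$. By Lemma 1(d), outside an event of probability $Ce^{-ck}$, each of the following holds to within $t$ for $i\in\{a,b\}$:

$$v_i(R^{1/2}Z)\approx\log g(M_i),\quad v_i(RX_{[k]})\approx\log g_{ai},\quad v_i(RX'_{[k]})\approx\log g_{bi},$$

$$\tfrac1k\log\det X_{[k]}^\top RX_{[k]}\approx\log g(M_a),\quad\tfrac1k\log\det X_{[k]}'^\top RX'_{[k]}\approx\log g(M_b).$$

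If (3) holds, the first probe therefore has $v_a-v_b\ge\log4-4t$.

For (4), we use that a fixed matrix $W$ and a standard Gaussian matrix $Z'$ with $\ell$ columns satisfy $\frac\ell2\|W\|_F^2\le\|WZ'\|_F^2\le2\ell\|W\|_F^2$ with probability at least $1-2e^{-c\ell}$. Apply this once for the first inequality in (4), along a top eigenvector of $M_b$, twice for the second, and once for the third. Let $\Pi$ project onto the range of $M_a$. Outside a further event of probability $Ce^{-ck}$, (4) implies

$$\|M_b\|\le\frac{2C_1}\ell,\qquad\operatorname{tr}M_aM_b\le\frac{4C_1}d,\qquad\operatorname{tr}(I-\Pi)M_b\ge\frac\alpha2 .$$

Let $\lambda_i\ge\nu_i$ be the ordered eigenvalues of $M_b$ and $\Pi M_b\Pi$, and let $\Xi=\operatorname{diag}(\lambda_i-\nu_i)$. Then $\operatorname{tr}\Xi\ge\alpha/2$. Choosing $A\ge4C_1/\alpha$ ensures $\|\Xi\|\le\operatorname{tr}\Xi/k$. Lemma 1(b,c) gives

$$g(\Xi^2)\ge g(\Xi)^2/g(I_p)\ge c/d\ge c'g_{ab},$$

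where the last step uses $g_{ab}\le\operatorname{tr}M_aM_b$. Since $\lambda_i^2\ge\nu_i^2+(\lambda_i-\nu_i)^2$ and $M_a^{1/2}\Pi=M_a^{1/2}$, Lemma 1(c,a) yields

$$g_{ab}^2\le g_{aa}\,g\big((\Pi M_b\Pi)^2\big)\le g_{aa}\,(g_{bb}-c'g_{ab}).$$

It follows that $\max(g_{aa},g_{bb})\ge(1+c'/2)g_{ab}$. Hence the second or third probe has $|v_a-v_b|\ge\log(1+c'/2)-2t$. Take $t$ and $\eta$ small enough. ∎

The algorithm reuses its pools and chooses its groups adaptively. We therefore need a statement that holds for all groups at once. The random stopping index $j$ provides it, as in online-to-batch conversion [4].

**Lemma 5** *With probability at least $1-e^{-cd}$ over the pools, for every set $J$ of $K$ classes, a trial on $J$ is separating with conditional probability at least $c_0/2$.*

*Proof.* Fix $J$, the rotations and the order. The batches are then independent Gaussian matrices. There are $w\ge cd/k$ admissible values of $j$; give each its own independent $Z$. The outcome at $j$ involves only the first $j+2$ batches. By Lemma 4, it is misleading with probability at most $Ce^{-ck}$, conditionally on the first $j$ batches and all earlier outcomes. So the probability that at least $c_0w/4$ of the outcomes are misleading is at most

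$$2^w(Ce^{-ck})^{c_0w/4}\le e^{-c'd}.$$

Average over the rotations and the order, and apply Markov's inequality. Except for pools of probability at most $(4/c_0)e^{-c'd}$, a trial on $J$ is misleading with conditional probability at most $c_0/2$. There are at most $n^K\le e^{3d\log n/m}$ sets $J$. A union bound and Lemma 3 finish the proof. ∎

*Proof of Theorem 1.* At most $3n^2k$ probes are stored. Each is independent of $y$ and of the reference sets on which it is evaluated. Thus the bounds of Lemma 2 with $t=\eta/10$ hold wherever they are used, except with probability $Cn^3ke^{-ck}$.

Condition on pools as in Lemma 5 and consider the training run for $i=i^*$. In a separating trial, one of $a,b$ has volume at distance at least $4\eta$ from $v_{i^*}$ for some probe. Say that this class is *hit*. When the estimates are accurate, every class that is hit is removed.

Let $\pi_u$ be the probability that a trial on $J$ hits class $u$. Both $a$ and $b$ are uniform on $J$, so $\pi_u\le2/K$. Moreover $\sum_u\pi_u\ge c_0/2$. The expected number of classes hit in $K$ trials is at least

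$$\sum_u(1-e^{-K\pi_u})\ge\sum_uK\pi_u/3\ge c_0K/6 .$$

As long as there are at least $K$ survivors, the groups contain at least half of them. Let $N_t$ be the number of survivors after round $t$, set to zero if it is below $K$ or if some estimate so far was inaccurate. Then $\mathbb EN_{t+1}\le(1-c_0/12)\mathbb EN_t$, so $\Pr(N_k>0)\le ne^{-c_0k/12}$.

Outside these exceptional events, all but at most $K-1$ classes are removed. Each removed class $u$ has a stored probe with $|v_u-v_{i^*}|\ge2\eta$, so it is compared with $i^*$ at test time.

The true class survives every comparison. If $i^*=b$, then $\log q_b\le\eta/10$ and $a$ is rejected. If $i^*=a$, then $v_a-v_b\ge0.8\eta$, so $\log q_b\ge0.7\eta$ and $b$ is rejected. Hence the unrejected classes include $i^*$ and number at most $K-1$. For $m\ge C\log^2n$, the total failure probability is at most $e^{-c\sqrt m}$. ∎

### 5.3. Proof of Theorem 2

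In $\mathbb R^r\oplus(\mathbb R^d)^n$, let $U_iz$ have first component $(z_1,\dots,z_r)$ if $i\le K$ and $0$ otherwise. Let it equal $\tau z$ in the $i$-th copy of $\mathbb R^d$ and zero in the other copies. For $\tau>0$ the subspaces are disjoint. Also $\operatorname{rank}U_i^\top U_j\le r$ for $i\ne j$, so $\mu_r=0$.

After a Haar rotation, the Gram matrix of the data is sufficient for $i^*$. The classes $i>K$ are orthogonal to the rest and carry no information.

We use a standard continuity fact. Let $\Phi_\tau(x)$ be polynomial in $(\tau,x)$, let $\Phi_0$ be a submersion almost everywhere, and let $x$ have a density. Then the law of $\Phi_\tau(x)$ tends to that of $\Phi_0(x)$ in total variation as $\tau\to0$. To see this, approximate the density in $L^1$ by a finite sum of continuous functions, each supported in a small ball on which $\Phi_0$, completed by some coordinates, is a diffeomorphism. The same completion works for $\Phi_\tau$ when $\tau$ is small. The change of variables formula and Scheffé's lemma give the claim.

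For (i), let $\Phi_\tau$ map the Gaussian variables in (1) to the upper triangle of the Gram matrix of $[B[1],\dots,B[K],y]$. At $\tau=0$ this is the Gram map of $Km+1\le r$ vectors in $\mathbb R^r$. It does not depend on $i^*$, and it is a submersion wherever the vectors are independent. So for small $\tau$ the laws under the $K$ labels are all within $\delta$ of one law, which proves (i).

For (ii), let $\Phi_\tau$ record $\|y\|^2$, the vectors $B[i]^\top y$, and the upper triangles of $B[i]^\top B[i]$, for $i\le K$. Again $\Phi_0$ does not depend on $i^*$. Its Jacobian in $(z,Z_1,\dots,Z_K)$ is block triangular. The diagonal blocks are onto whenever the first $r$ rows of each $[Z_i,z]$ have rank $m+1$. This holds almost everywhere since $m<r$. ∎

### 5.4. Proof of Theorem 3

We use the parameters of Algorithm 2. Constants depend only on $\epsilon$ and $L$, and we may assume that $d$ is large. Then $k\ge cd$, $m_0+k+1\le m$, $m_0\le d$ and $Km_0\le(1+\epsilon)d$. It suffices to show that each fixed set $J\ni i^*$ retains $i^*$, for all admissible errors, with probability at least $1-Ce^{-cd}$. Let $V=\sum_{a\in J}S_a$.

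By Rado's theorem, the columns of $[X_a]_{a\in J}$ are almost surely independent. If $\lambda>0$ is the least eigenvalue of their Gram matrix, the objective in step 1 is at least $\sum_a[m_0\log(1+\lambda e^{u_a})-fu_a]$. Since $0<f<m_0$, a minimizer exists.

Write $X_a=\sqrt d\,U_a\bar Z_a$, $W_a=\sqrt{dt_a}R^{1/2}U_a$ and $M_a=W_aW_a^\top$. Stationarity says that $\|W_a\bar Z_a\|_F^2=f$. Below, "with high probability" means with probability at least $1-Ce^{-cd}$. In particular, $\|\bar Z_a\|\le3$ with high probability.

**Lemma 6** *With high probability, $\|W_a\|\le C$ for all $a\in J$.*

*Proof.* Fix $a$, write $\bar Z=\bar Z_a$, and condition on the other classes. Let $R_{-a}$ be $R$ formed without class $a$. Put $T=(dt_aU_a^\top R_{-a}U_a)^{-1}$. By the Woodbury identity,

$$W_a^\top W_a=(T+\bar Z\bar Z^\top)^{-1},\qquad f=\operatorname{tr}\big[(T+\bar Z\bar Z^\top)^{-1}\bar Z\bar Z^\top\big].\tag{7}$$

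The weights depend on $\bar Z$, so we first cover all their possible values. As a function of $t\in(0,\infty)^K$,

$$Y=T(I+T)^{-1}=I-dt_aU_a^\top(R_{-a}^{-1}+dt_aU_aU_a^\top)^{-1}U_a .$$

By Cramer's rule on $V$, its entries are ratios of polynomials of degree at most $Kd$ with a positive denominator. Compare each entry with each multiple of $d^{-2}$ in $[-1,1]$. Warren's bound [8] states that $M\ge K$ polynomials of degree at most $q$ in $K$ variables have at most $(8eqM/K)^K$ sign patterns. Choosing one matrix per pattern gives a net of at most $(Cd^5)^K$ matrices. It is independent of $\bar Z$, and every $Y(t)$ is within $1/d$ of a member in operator norm.

Let $j=m_0-\lfloor k/2\rfloor$. For $Y'$ in the net, let $E$ be spanned by eigenvectors of its $j$ smallest eigenvalues, and let $\xi$ be the largest of these eigenvalues. With high probability, $\|\bar Z^\top v\|\ge\beta\|v\|$ on every such $E$, for a constant $\beta\in(0,1)$.

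Take $Y'$ within $1/d$ of the actual $Y$, and put $\omega^2=\xi+1/d$. Suppose $\omega\le\beta/6$. For a unit $v\in E$, the vector $w=(I-Y)v$ satisfies

$$\|w-v\|\le\omega,\qquad w^\top Tw\le\omega^2,\qquad\|\bar Z^\top w\|\ge\beta/2 .$$

The Courant–Fischer theorem and (7) give $f\ge j/(1+4\omega^2/\beta^2)$. As $j\ge f+k/2$ and $f\le d$, this forces $\omega\ge c$. So $\xi\ge c$ in every case.

Now let $v$ be any unit vector. If $\operatorname{dist}(v,E)\ge\beta/12$, then $v^\top Y'v\ge\xi\beta^2/144$. Otherwise $\|\bar Z^\top v\|\ge\beta/4$. Since $T\succeq Y\succeq Y'-I/d$, we obtain $T+\bar Z\bar Z^\top\succeq cI$. ∎

**Lemma 7** *Let $\Gamma_{ab}=\operatorname{tr}(M_aM_b)/d$, and let $\bar\Gamma_a$ be row $a$ of $\Gamma$ scaled to unit length. With high probability, all rows have norm between $c$ and $C$, and $\|\bar\Gamma_a-\bar\Gamma_b\|\ge\delta_0$ for some $a,b$, where $\delta_0>0$ is a constant.*

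*Proof.* On positive semidefinite matrices, $\psi(G)=\operatorname{tr}G(I+G)^{-1}$ is monotone, concave, subadditive and at most $\operatorname{rank}G$. We have $\|x\|_R^2=\min_{\boldsymbol c}\|x-\hat X\boldsymbol c\|^2+\|\boldsymbol c\|^2$. Therefore, if $\Pi_S^\perp$ projects onto the orthogonal complement of a subspace $S$,

$$\sum_{x\in\hat X}\operatorname{dist}_R^2(x,S)=\psi(\hat X^\top\Pi_S^\perp\hat X).\tag{8}$$

Take two classes of $J$, say 1 and 2. The nonzero eigenvalues of $\Pi_{S_1}+\Pi_{S_2}$ are among the numbers $1\pm\cos\theta_i$, where the $\theta_i$ are the principal angles. Hence $\Pi_{S_1}^\perp+\Pi_{S_2}^\perp\succeq\epsilon\Pi_E^\perp$ for some $E$ with $\dim E\le r$. Let $N_a$ project onto the orthogonal complement of the range of $W_a$. By (8),

$$\sum_{a\in\{1,2\}}\sum_{b\in J}\|N_aW_b\bar Z_b\|_F^2\ge\epsilon\,\psi(\hat X^\top\Pi_E^\perp\hat X)\ge\epsilon\big(\psi(\hat X^\top\hat X)-r\big)=\epsilon Kk .$$

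So $\operatorname{tr}N_aM_b\ge\epsilon k/18$ for some $a,b$. The Frobenius distance from $M_b$ to the line through $M_a$ is then at least $\|N_aM_bN_a\|_F\ge c\sqrt d$.

For every $i\in J$ we have $\operatorname{tr}M_i\ge f/9$. With Lemma 6 this gives $c\sqrt d\le\|M_i\|_F\le C\sqrt d$, which bounds the row norms. It also gives $\Gamma_{aa}\Gamma_{bb}-\Gamma_{ab}^2\ge c$, so the angle between rows $a$ and $b$ is bounded below. ∎

The next lemma adapts the usual cone argument for $\ell_1$ minimization [1, 3].

**Lemma 8** *If $\gamma\le1/11$, every solution of (2) satisfies $\|\hat e-e_0\|\le40\gamma\|y_0\|_R$.*

*Proof.* Put $h=e_0-\hat e$, $u=\|h\|$, $w=\|h\|_1/\sqrt s$, $\pi=\|\Pi_Vh\|$ and $\nu=\|y_0\|_R$. Sorting the entries of $h$ by magnitude into groups of size $s$ and using the spread condition gives $\pi\le\gamma(u+w)$. Optimality gives

$$\|y_0+h\|_R\le\nu+2\gamma(2u-w).$$

The matrix $R\preceq I$ preserves $V$ and is the identity on $V^\perp$. Hence

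$$\|y_0+h\|_R^2=\|y_0+\Pi_Vh\|_R^2+u^2-\pi^2 .$$

In particular $\|y_0+h\|_R\ge\nu-\pi$, which yields $w\le5u$ and $\pi\le6\gamma u$. The two displays now give $\nu^2-2\nu\pi+u^2-\pi^2\le(\nu+4\gamma u)^2$. Thus $(1-52\gamma^2)u^2\le20\gamma\nu u$. ∎

*Proof of Theorem 3.* Condition on all the $X_a$ and write $P_b=U_bZ_b'$. For $x=U_az$, the vector $\sigma(x)$ is proportional to

$$\big(\|Z_b'^\top W_b^\top W_az\|^2/(kd)\big)_{b\in J}.\tag{9}$$

By Lemma 6 and concentration, first in $z$ and then in $Z_b'$, this vector is within any fixed distance of row $a$ of $\Gamma$ with high probability. This applies to each $x_a$ and to $y_0$.

With high probability we also have $\|z\|\le2\sqrt d$ and $\|Z_b'\|\le3\sqrt d$. By Lemma 8, replacing $y_0$ by $y-\hat e$ then changes $W_{i^*}z$ by a vector of norm at most $C\gamma\sqrt d$. So it changes (9) by at most $C\gamma$, for every admissible $e_0$.

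For small $\gamma$, each $\sigma(x_a)$ is therefore within $\delta_0/10$ of $\bar\Gamma_a$, and $\sigma(y-\hat e)$ is within $\delta_0/10$ of $\bar\Gamma_{i^*}$. In step 3, the distance for the true class is at most $\delta_0/5$. By Lemma 7, the distance for some other class is at least $3\delta_0/10$. Hence $i^*$ is retained. A union bound over at most $n^L$ sets $J$ completes the proof. ∎

### 5.5. Proof of Theorem 4

Split $z=z_\parallel+z_\perp$ along the range of $Z_{i^*}$. Condition on $i^*$, $z$, and all $Z_i$ and $B[i]$. The vector $\bar y=U_{i^*}z_\parallel$ is then determined, and $y_0\sim N(\bar y,\|z_\perp\|^2I)$.

Couple $y_0$ optimally, entry by entry, with $y\sim N(0,\|z_\perp\|^2I)$. Entry $j$ changes with probability at most $|\bar y_j|/(2\|z_\perp\|)$. The expected fraction of changed entries is therefore at most

$$\tfrac12\,\mathbb E\frac{\|z_\parallel\|}{\|z_\perp\|}\le\tfrac12\sqrt{\frac m{d-m-2}} .$$

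The variable $\|z_\perp\|^2\sim\chi^2_{d-m}$ is independent of the label and the training data, and hence so is $y$. On input $y$, a rule succeeds with probability at most $L/n$. The adversary presents $y$ whenever its budget allows. Markov's inequality bounds the probability that it does not. ∎

## 6. Conclusions

For noiseless Gaussian classes on disjoint subspaces, with $\log^2n\ll m<d$, the training data determine the label up to about $d/m$ candidates. This is optimal in the worst case, it is attained in polynomial time, and no blockwise rule attains it. With a small constant fraction of corrupted entries, the law persists for spread subspaces when $m$ is proportional to $d$, and it fails when $m=o(d)$.

The constants in our upper bounds are large, so these bounds concern high-dimensional classes. They make no prediction for the nine-dimensional face subspaces of [6], and we report no experiments. We do not know whether $\log^2n$ can be replaced by $\log n$ in Theorem 1, or whether the block-sparse programs of [6] attain the same limits. Non-Gaussian classes and dense noise also remain open.
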